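# An FPRAS for the Error of Optimal Decoding on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Flip the edges of a graph independently, and reveal the parity of the flips at every vertex except two terminals. The Bayes error of guessing the parity at a terminal is a statistical similarity, and it is often exponentially small. On a path it is a naive-Bayes error. On a grid it is the logical error rate of the surface code under maximum-likelihood decoding. We give a fully polynomial randomized approximation scheme (FPRAS) for this error on every graph and at all noise rates. The same scheme approximates $\mathbf E_Q[f(P/Q)]$ for the associated pair of distributions and every non-negative concave $f$ with $f(0)=0$. It is a reduction to counting perfect matchings, which is done by Kasteleyn's algorithm on planar graphs and by a recent FPRAS on general graphs. Undirected two-terminal reliability is the special case of erasure noise. The analysis rests on a Harris-type correlation inequality for concave functionals. If a fault may affect three vertices, approximation becomes NP-hard at every fixed noise rate.

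## 1 Introduction

An error-correcting code is built to make a Bayes error tiny, so a useful estimate of that error must be multiplicative. For two product distributions such estimates can be computed in polynomial time (Bhattacharyya et al., 2025). Anonymous (2026) obtains them for all the functionals

$$F(P,Q)=\sum_{z:\,Q(z)>0}Q(z)\,f\!\left(\frac{P(z)}{Q(z)}\right),$$

where $f:[0,\infty)\to[0,\infty)$ is *admissible*, meaning concave, zero at $0$ and not identically zero. The case $f(r)=\min(r,1)$ is the statistical similarity $S_{\rm stat}$. That paper also shows that approximation is NP-hard on Bayes nets of in-degree 2.

Its worked example, a majority vote among noisy features, is the decoding of a repetition code. This is the code of a path. We replace the path by an arbitrary graph, with no assumption on treewidth or on decay of correlations.

### 1.1 The Networks

Each edge $e$ of a graph independently draws a rate $\rho_e\in[0,1/2]$ from a given table, and is then flipped ($X_e=1$) with probability $\rho_e$. The rates are visible. Constant rates give bit-flip noise, and random rates also model erasures and soft readout. The *syndrome* $\partial X$ records the parity of the flips at each vertex.

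Fix terminals $a\ne b$. A decoder sees $\rho$ and the syndrome outside $\{a,b\}$, and guesses $(\partial X)_a$. Let $R^*$ be its least possible error probability. Put

$$P=\text{law of }(\rho,\partial X),\qquad Q=\text{law of }(\rho,\partial X+a+b),\tag{1.1}$$

where a vertex stands for its unit vector over $\mathbb F_2$. A syndrome has even weight, so the decoder's data leave two candidates, which differ by $a+b$. Hence $R^*=\frac12S_{\rm stat}(P,Q)$.

*Table 1: Instances. For the last two rows see Dennis et al. (2002).*

| Graph | Rates | Meaning of $R^*$ |
|---|---|---|
| Path from $a$ to $b$ | any | Naive-Bayes error with symmetric features |
| Any | in $\{0,1/2\}$ | Half the two-terminal reliability |
| Grid, two opposite sides contracted to $a,b$ | any | Optimal logical error rate of the planar surface code under bit flips |
| Its space-time version | any | The same with faulty measurements |

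### 1.2 Our Results

**A generic FPRAS on networks (Theorem 4.1).** For every admissible $f$, the functional $F(P,Q)$ of the pair (1.1) has an FPRAS. The graph is arbitrary. The rates may lie below, at or above a decoding threshold, and they may be exponentially small. The planar case uses only classical results. The non-planar case uses, as a black box, the FPRAS for perfect matchings in the preprint of OpenAI (2026). The scheme extends to any number of terminals, and so to exponentially many classes (Corollary 4.6).

**A correlation inequality (Theorem 3.5).** Up to a polynomial factor, detecting the shift $a+b$ is at least as hard as detecting the shifts $a+u$ and $u+b$ applied jointly to two independent copies of the network. This holds for every vertex $u$ and every admissible functional.

**Hardness beyond graphs (Theorem 5.1).** If edges may have three ends, then approximating $R^*$ is NP-hard, even within a nearly exponential factor.

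### 1.3 Techniques and Related Work

A single syndrome of the planar surface code can be decoded optimally in polynomial time (Bravyi et al., 2014), and Tobias et al. (2026) study Markov chain decoders on general graphs. Simulating a decoder, however, takes about $1/R^*$ trials to see one failure. The standard remedy is the splitting method of Bravyi & Vargo (2013), who describe it as a heuristic. Its recent versions still rely on chains of unknown mixing time (Beverland et al., 2025). Regev et al. (2026) give closed-form approximations for very small rates. We know of no earlier approximation scheme for $R^*$ under bit flips, even on the grid.

The closest result is the FPRAS of Feng, Fu & Guo (2026) for two-terminal reliability, which is much faster than ours and also covers directed graphs. It explores the open cluster of $a$ and reuses partial explorations. Under bit flips there is no cluster to explore, and failure is not an increasing event.

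We therefore reveal syndrome bits. A switching argument selects the next vertex, and concavity takes over the role of monotonicity. Switching goes back to Griffiths, Hurst & Sherman (1970). Lemma 3.2 is in the spirit of Simon (1980) and Lieb (1980), and Theorem 3.5 is an approximate analogue of the inequality of Harris (1960).

The algorithm borrows the geometric slices of the likelihood ratio from Feng, Liu & Liu (2024) and Anonymous (2026). It alternately extends and thins a weighted sample, as in Aldous & Vazirani (1994) and Bhattacharyya et al. (2026). The thinning is a form of sensitivity sampling (Langberg & Schulman, 2010), and its martingale analysis resembles that of Feng, Fu & Guo.

**Outline.** Section 2 fixes notation and Section 3 proves the correlation inequality. Sections 4 and 5 present the algorithm and the reduction. The appendices complete their proofs.

## 2 Preliminaries

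An *FPRAS* returns a value within a factor $1+\varepsilon$ of its target with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. We take $\varepsilon\in(0,1]$.

**Definition 2.1 (Network).** A network is a loopless multigraph $G=(V,E)$ with $n$ vertices and $m$ edges. Each edge $e$ has a rational distribution $\mu_e$ on at most $\ell$ rational rates in $[0,1/2]$. The pairs $(\rho_e,X_e)$ are independent, with $\rho_e\sim\mu_e$ and $X_e\sim\mathrm{Bern}(\rho_e)$. We write $\tau$ for the least nonzero value of $\Pr[\rho_e=t,X_e=i]$.

Every event of positive probability has probability at least $\tau^m$. An *outcome* is a pair $z=(r,s)$ of a rate vector and a vector $s\in\mathbb F_2^V$, and $z+u$ means $(r,s+u)$. Thus $Q(z)=P(z+a+b)$.

**Remark 2.2 (Normalization).** Delete the edges that never flip. If this separates $a$ from $b$, then $F=0$. Otherwise the other components can be deleted without changing $F$. So we may assume that $G$ is connected and that every edge can flip. Then $F>0$, $\tau\le1/2$ and $n\le2m$.

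We may also assume maximum degree 3. Replace each vertex by a path of copies, one per incident edge, joined by new edges of constant rate $1/2$. Any copies of $a$ and $b$ serve as terminals. Under both $P$ and $Q$, the bits at the copies of a vertex are uniform subject to summing to the old bit. So each outcome splits into equal parts with the same likelihood ratio, and $F$ is unchanged. Following the cyclic order at each vertex preserves planarity.

**Definition 2.3 (Overlap).** An *overlap* is a function $\phi:[0,\infty)^2\to[0,\infty)$ that vanishes when either argument is zero, is homogeneous of degree one, and satisfies

$$\phi(x,y)+\phi(x',y')\le\phi(x+x',y+y').\tag{2.1}$$

We call an application of (2.1) *merging*.

**Lemma 2.4.** *An overlap is non-decreasing and subadditive in each argument separately. If $f$ is admissible, then $\phi_f(x,y)=yf(x/y)$, with $\phi_f(x,0)=0$, is an overlap, and $f(r)\ge\min(r,1)f(1)$.*

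*Proof.* Monotonicity follows from (2.1) and non-negativity. Homogeneity and (2.1) give concavity, and a concave function of one variable that vanishes at $0$ is subadditive. An admissible $f$ is non-decreasing, being concave and non-negative on a half-line. For $\phi_f$, inequality (2.1) is concavity of $f$ when $y,y'>0$, and follows from monotonicity otherwise. The last bound is concavity for $r\le1$ and monotonicity for $r\ge1$. ∎

**Definition 2.5 (Shift operators).** For $H\subseteq E$, let $X_H$ be $X$ with its entries outside $H$ set to zero, and let $P_H$ be the law of $(\rho_H,\partial X_H)$. For vertices $u,v$ put

$$(T_H^{uv}\phi)(x,y)=\sum_{r,s}\phi\big(xP_H(r,s),\;yP_H(r,s+u+v)\big),\qquad T^{uv}=T_E^{uv}.$$

Then $F(P,Q)=(T^{ab}\phi_f)(1,1)$.

**Lemma 2.6 (Gluing).** *If $\phi$ is an overlap, so is $T_H^{uv}\phi$. Moreover $T_H^{uu}\phi=\phi$ and $T_H^{uv}\phi\le\phi$. For disjoint $H,H'$,*

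$$T_H^{uv}T_{H'}^{vw}\phi\le T_{H\cup H'}^{uw}\phi .$$

*In particular, $T_H^{uv}\phi$ is non-decreasing in $H$.*

*Proof.* The overlap axioms hold term by term. The next two claims follow from homogeneity and from merging all terms. The left side of the display is a sum over $(r,s)$ and $(r',s')$; merge the terms with equal $(r,r',s+s')$. The last claim is the case $w=v$. ∎

**Definition 2.7 (Observations).** For $U\subseteq V$, let $E(U)$, $\delta(U)$, $E[U]$ and $\bar E(U)$ be the sets of edges with at least one, exactly one, two and no ends in $U$, respectively. An *observation* on $U$ is a pair $o=(r,s)$ of rates on $E(U)$ and bits on $U$. We write $U(o)=U$, and $o'\succeq o$ if $o'$ extends $o$. Let $P(o)$ and $Q(o)$ be the marginal probabilities, and put

$$\phi[o]=\phi(P(o),Q(o)).$$

Call $o$ *live* if $P(o)Q(o)>0$. Observations are *incompatible* if no outcome extends two of them.

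If $a\in U$ and $b\notin U$, then $Q(r,s)=P(r,s+a)$. For incompatible extensions $o_i$ of $o$, merging and monotonicity give

$$\textstyle\sum_i\phi[o_i]\le\phi[o].\tag{2.2}$$

**Fact 2.8 (Perfect matchings).**

(a) The total weight of the perfect matchings of a planar graph with positive rational edge weights can be computed exactly in polynomial time (Kasteleyn, 1967).

(b) The number of perfect matchings of any finite simple graph can be estimated to relative error $\eta$, with failure probability at most $\zeta$, in time polynomial in the input length, $1/\eta$ and $\log(1/\zeta)$ (OpenAI, 2026).

## 3 Admissible Functionals on Networks

### 3.1 Switching

The first two lemmas hold in every network, connected or not.

Let $c\in U$, and let $o=(r,s)$ be an observation on $U$ with $P(r,s)P(r,s+c)>0$. Let $\nu$ and $\nu'$ be the laws of $X_{\delta(U)}$ given that $(\rho,\partial X)$ extends $(r,s)$ and $(r,s+c)$, respectively. For $e\in\delta(U)$ define

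$$\omega_e(o)=\sum_\xi\min\{\nu(\xi),\nu'(\xi+e)\}.$$

**Lemma 3.1 (Switching).** $\sum_{e\in\delta(U)}\omega_e(o)\ge1$.

*Proof.* Draw $X,X'\in\mathbb F_2^{E(U)}$ independently from the two conditional laws. The subgraph $\Delta=X+X'$ has odd degree at $c$ and even degree elsewhere in $U$. The component of $c$ in $\Delta$ has a second odd vertex, which must lie outside $U$. So $\Delta$ contains a path $\gamma$ from $c$ that stays in $U$ until its last edge $e(\Delta)\in\delta(U)$. Choose $\gamma$ by a rule depending only on $\Delta$.

The map $(X,X')\mapsto(X'+\gamma,X+\gamma)$ preserves $\Delta$ and both syndrome constraints, and it is an involution. On each edge it preserves the unordered pair of bits, so it preserves probability. Hence $X+\gamma$ has the law of $X'$. The event $\{e(\Delta)=e,\ X_{\delta(U)}=\xi\}$ therefore has probability at most $\min\{\nu(\xi),\nu'(\xi+e)\}$. Sum over $e$ and $\xi$. ∎

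Let $P(r,s,\xi)$ be the probability that $(\rho,\partial X)\succeq(r,s)$ and $X_{\delta(U)}=\xi$. For every overlap $\psi$, monotonicity and homogeneity give

$$\omega_e(o)\,\psi\big(P(r,s),P(r,s+c)\big)\le\sum_\xi\psi\big(P(r,s,\xi),\,P(r,s+c,\xi+e)\big).\tag{3.1}$$

**Lemma 3.2 (Union bound).** *Let $c\in U$, and let $v_e$ be the end of $e\in\delta(U)$ outside $U$. For every overlap $\phi$ and all $x,y\ge0$,*

$$\sum_{(r,s)\text{ on }U}\phi\big(xP(r,s),\,yP(r,s+c)\big)\le\sum_{e\in\delta(U)}\big(T^{c\,v_e}_{E[U]\cup\{e\}}\phi\big)(x,y).$$

*Proof.* Take $\psi=\phi(x\,\cdot,y\,\cdot)$. By Lemma 3.1, the left side is at most the sum over $e$ and $(r,s)$ of the right side of (3.1). Fix $e$ and put $H=E[U]\cup\{e\}$. The vector $\partial X_H$ is a linear function of $(s,\xi)$: add to $s$ the inner ends of the flipped cut edges other than $e$, and add $\xi_ev_e$. Replacing $(s,\xi)$ by $(s+c,\xi+e)$ changes this vector by $c+v_e$. Merge the terms with equal $(\rho_H,\partial X_H)$. ∎

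**Definition 3.3 (Exit rule).** Take $c=a$. An *exit rule* $\sigma$ assigns to each live observation $o$ with $a\in U(o)$ and $b\notin U(o)$ the outer end of a cut edge $e$ with $\omega_e(o)\ge1/(2m)$. It assigns $a$ to the empty observation.

Exit rules exist by Lemma 3.1.

**Lemma 3.4 (Charging).** *Let $\mathcal O$ be a family of incompatible observations, each with $\sigma(o)=v$ and $w\notin U(o)$. For every overlap $\phi$,*

$$\sum_{o\in\mathcal O}\big(T^{vw}_{\bar E(U(o))}\phi\big)[o]\le2m\,(T^{aw}\phi)(1,1).$$

*Proof.* If $\mathcal O$ consists of the empty observation, the claim is immediate. Otherwise fix $o=(r,s)\in\mathcal O$, with selected edge $e$, and put $H=\bar E(U(o))$. By (3.1) with $\psi=T^{vw}_H\phi$, the term of $o$ is at most

$$2m\sum_{\xi,r',s'}\phi\big(P(r,s,\xi)P_H(r',s'),\;P(r,s+a,\xi+e)P_H(r',s'+v+w)\big).$$

The edges of $H$ are independent of the other edges. The full syndrome is the sum of $s$, $s'$ and the outer ends of the edges in $\xi$. Between the two arguments it changes by $a+v+(v+w)=a+w$. Merging therefore bounds the display by $2m\sum_{z\succeq o}\phi(P(z),P(z+a+w))$. Sum over $\mathcal O$. ∎

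### 3.2 A Correlation Inequality

**Theorem 3.5.** *In a connected network, for every vertex $u$ and every overlap $\phi$,*

$$(T^{au}T^{ub}\phi)(1,1)\le4m^2\,(T^{ab}\phi)(1,1).$$

In contrast with Lemma 2.6, both operators on the left use all the edges.

*Proof.* The cases $u\in\{a,b\}$ are trivial. Otherwise fix an exit rule and grow a tree from the empty observation. A node $o$ is a leaf if $\sigma(o)\in\{u,b\}$. If it is not, its children are its live extensions to $U(o)\cup\{\sigma(o)\}$. Since $u$ and $b$ are never revealed, the shifts $a+u$ and $a+b$ have the same effect on all these observations. So every outcome with $P(z)P(z+a+u)>0$ extends a unique leaf, and merging gives

$$(T^{au}T^{ub}\phi)(1,1)\le\sum_{o\text{ leaf}}(T^{ub}\phi)[o].\tag{3.2}$$

For a node $o'$ put $\psi_{o'}=T^{\sigma(o')\,b}_{\bar E(U(o'))}\phi$. We claim that for every leaf $o$,

$$T^{ub}\phi\le\sum_{o'}\deg(\sigma(o'))\,\psi_{o'},\tag{3.3}$$

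where $o'$ runs over the path from the root to $o$, inclusive.

If $\sigma(o)=b$, then $\psi_o=\phi$ and the claim holds. If $\sigma(o)=u$, let $W=V\setminus(U(o)\cup\{u\})$, which contains $b$ but not $u$. In the sum defining $T^{ub}\phi$, merge the outcomes with the same observation on $W$. Lemma 3.2 with $c=b$ then gives

$$T^{ub}\phi\le\sum_{e\in\delta(W)}T^{v_eb}_{E[W]\cup\{e\}}\phi .$$

Each $v_e$ equals $\sigma(o')$ for one node $o'$ on the path. The set $U(o')$ avoids both $W$ and $v_e$, so $E[W]\cup\{e\}\subseteq\bar E(U(o'))$. By Lemma 2.6 the term of $e$ is at most $\psi_{o'}$, which proves (3.3).

Insert (3.3) into (3.2), and apply (2.2) to the leaves below each $o'$. The result is at most $\sum_{o'}\deg(\sigma(o'))\psi_{o'}[o']$, summed over all nodes. Among the nodes with $\sigma(o')=v$, none descends from another, so they are incompatible. By Lemma 3.4 with $w=b$, they contribute at most $2m\deg(v)(T^{ab}\phi)(1,1)$. The degrees sum to $2m$. ∎

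## 4 Generic FPRAS

**Theorem 4.1 (Generic FPRAS).** *Let $f$ be admissible. Suppose we are given a rational $f_0\in(0,f(1)]$ and can evaluate $f$ at a rational point to within $2^{-t}$, in time polynomial in $t$ and the length of the point. Then $F(P,Q)$, for the pair (1.1) of an arbitrary network, has an FPRAS. In particular $R^*$ has an FPRAS.*

The proof uses Fact 2.8(a) for planar networks and Fact 2.8(b) for the others.

**Algorithmic idea.** We reveal one vertex at a time and keep a small weighted sample of observations. On a product, the likelihood ratio of an observation determines its eventual contribution per unit mass. On a graph, the contribution depends on the conditional law of a whole cut. We bound it by a sum of one-dimensional terms, each attached to a vertex, and Theorem 3.5 shows that this bound loses only a polynomial factor on average. It then suffices to keep one family of geometric slices per vertex and to sample enough observations from each slice.

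### 4.1 Algorithm and Proof

**Setup.** Normalize the network as in Remark 2.2. Write $\phi=\phi_f$, $F=F(P,Q)$ and $\psi_u=T^{ub}\phi$, and fix an exit rule $\sigma$.

The *exploration tree* grows from the empty observation in phases. A phase starts at a node $o$ such that $G-U(o)$ is connected and contains $b$. Its *target* is $v=\sigma(o)$. Let $W$ be the vertex set of the component of $b$ in $G-U(o)-v$, with $W=\emptyset$ if $v=b$. The phase reveals the vertices outside $U(o)\cup W$, one per level, in order of decreasing distance from $v$ in $G-U(o)$. Ties follow a fixed order, and $v$ comes last. The children of a node are its live extensions, of which there are at most $2\ell^3$.

The unrevealed vertices always induce a connected graph, because $W$ is connected and adjacent to $v$, and every other unrevealed vertex retains a shortest path to $v$. The nodes at depth $n$ are exactly the live outcomes.

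For a node $o$ at depth less than $n$, let $v(o)$ and $W(o)$ belong to the phase that reveals its next vertex. Let $K(o)$ be the set of edges between $U(o)$ and $W(o)$, and let $u_e$ be the end of $e\in K(o)$ in $W(o)$. We need two properties.

(i) We have $a\notin W(o)$, and every edge leaving $W(o)$ lies in $K(o)$ or ends at $v(o)$.

(ii) The end in $U(o)$ of an edge of $K(o)$ was the target of an earlier phase.

Property (i) holds by construction, since the first target is $a$. For (ii), a vertex revealed in a phase, other than its target, has no neighbour in the set $W$ of that phase, and these sets decrease along a branch.

For $e\in K(o)$ put

$$P_e(o)=\Pr[(\rho,\partial X)\succeq o,\ X_e=1],\qquad Q_e(o)=\Pr[(\rho,\partial X+a+b)\succeq o,\ X_e=1].$$

The *triples* of $o$ are $(v(o),P(o),Q(o))$ and, for each $e\in K(o)$, the two triples $(u_e,P_e(o),Q(o))$ and $(u_e,P(o),Q_e(o))$. They are counted with multiplicity. Define

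$$h(o)=\sum_{z\succeq o}\phi[z],\qquad\Phi(o)=\sum_{\text{triples }(u,x,y)}\psi_u(x,y).$$

The algorithm computes neither quantity. For each triple with $xy>0$, it computes estimates $\tilde x,\tilde y$ within a factor 2. A *slice* is a pair $i=(u,j)$ of a vertex and an integer. Let $g_i(o)$ be the sum of $\tilde y$ over the triples with vertex $u$ and $2^j\le\tilde x/\tilde y<2^{j+1}$. These ratios lie in $[\tau^m/4,4\tau^{-m}]$, so there are $d=O(nm\log(1/\tau))$ possible slices. Set

$$C=5000m^6,\qquad N=\lceil25600\,n^2C/\varepsilon^2\rceil.$$

**Algorithm 1.**

1. Give the root weight $\lambda_0=1$. Nodes that receive no weight have weight zero.
2. For $k=0,\dots,n-1$:
   - Compute $S_i=\sum_o\lambda_k(o)g_i(o)$ for each slice $i$.
   - For each $o$ of positive weight, let $\kappa(o)$ be the least power of two that is at least $\min\{1,\ N\sum_{i:S_i>0}\lambda_k(o)g_i(o)/S_i\}$.
   - Keep each such $o$ independently with probability $\kappa(o)$. Abort if more than $40nNd$ nodes are kept.
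   - Give every child of a kept node $o$ the weight $\lambda_{k+1}=\lambda_k(o)/\kappa(o)$.
3. Return $\sum_z\lambda_n(z)\phi[z]$, with each $\phi[z]$ evaluated to within a factor $(1\pm\varepsilon/16)^2$.

The first triple of a live node has $xy>0$, so $\kappa(o)>0$.

**Correctness.** The following four lemmas are proved in Appendix A.

**Lemma 4.2 (Pointwise bound).** *Every node at depth less than $n$ satisfies $h(o)\le12m^2\Phi(o)$.*

**Lemma 4.3 (Total bound).** *For each $k<n$, the sum of $\Phi(o)$ over the nodes at depth $k$ is at most $48m^4F$.*

**Lemma 4.4 (Concentration).** *Fix $\sigma$, the estimates $\tilde x,\tilde y$, and a function $\theta$ from outcomes to $[0,1]$. With probability at least $17/20$, the algorithm does not abort and*

$$\Big|\sum_z\lambda_n(z)\theta(z)\phi[z]-\sum_z\theta(z)\phi[z]\Big|\le\varepsilon F/8 .$$

**Lemma 4.5 (Implementation).** *Algorithm 1 can be run in polynomial time so that, with probability at least $19/20$ over a random string drawn in advance, its subroutines define a valid exit rule and valid estimates at all nodes.*

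Take $\theta=1$. With probability at least $4/5$, the output lies between $(1-\varepsilon/4)F$ and $e^{\varepsilon/4}F$. This proves Theorem 4.1. We have not optimized the polynomial, which is large.

### 4.2 Applications

Theorem 4.1 covers every row of Table 1. In particular, the optimal logical error rate of the planar surface code under independent bit flips can be approximated in time polynomial in the code distance, at any noise level. This needs only Fact 2.8(a). With Fact 2.8(b), the same holds for repeated faulty measurements.

Suppose all rates lie in $\{0,1/2\}$. Given $\rho$, the laws $P$ and $Q$ coincide if edges of rate $1/2$ join $a$ to $b$, and they have disjoint supports otherwise. So $S_{\rm stat}$ is the two-terminal reliability, and computing it exactly is #P-hard even on planar graphs (Provan, 1986). Its complement $d_{\rm TV}$ is the unreliability, for which an FPRAS on general graphs would give one for #BIS (Feng, Fu & Guo, 2026, Theorem 3). Thus on networks the similarity is approximable, while the total variation distance is #BIS-hard.

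The following extension is proved in Appendix A.5.

**Corollary 4.6 (Many classes).** *Given a connected network and any $A\subseteq V$ with $|A|\ge2$, there is an FPRAS for the Bayes error of predicting the whole vector $(\partial X)_A$ from $\rho$ and $(\partial X)_{V\setminus A}$.*

## 5 Hardness

Definition (1.1) also makes sense on a hypergraph, where a flipped edge changes the parity at each of its vertices. The path argument of Lemma 3.1 then fails, and the problem becomes hard.

**Theorem 5.1.** *Fix a rational $p\in(0,1/2)$ and $\eta\in(0,1)$. On hypergraphs with $m$ edges of size at most 3, all of constant rate $p$, it is NP-hard to approximate $R^*$ within a factor $2^{m^{1-\eta}}$.*

**Construction.** We adapt the reduction of Berlekamp et al. (1978) for minimum-weight decoding. Start from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979). Take the elements $v_1,\dots,v_{3q}$ as vertices and the given triples as edges. Add vertices $u_0=a,u_1,\dots,u_{3q}=b$ and the edges $\{u_{i-1},v_i,u_i\}$. Let $M$ be the number of edges so far.

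For an even $k$, replace each edge $\{x,y,z\}$ by the $k$ edges $\{x,y,w_1\},\{w_1,w_2\},\dots,\{w_{k-1},z\}$, where the $w_i$ are new vertices. Appendix B shows that an exact cover changes $R^*$ by a factor exponential in $k$.

## 6 Conclusion

Admissible functionals of a noisy network can be approximated on every graph, and allowing edges with three ends makes the Bayes error hard to approximate. The algorithm needs no assumption on the noise level, because switching and concavity control the exploration.

The result concerns optimal decoding of a class that is read at terminals. It does not cover the homological classes of the toric code, or the error of a suboptimal decoder. We leave these cases open, along with derandomization and a practical running time.

## A Proofs for Section 4

### A.1 Proof of the Pointwise Bound

Write $U,v,W,K$ for the data of $o$. If $v=b$, then $h(o)\le\phi[o]\le\Phi(o)$ by (2.2). So assume $b\in W$.

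**Splitting by the least likely flip.** List $K$ as $e_1,e_2,\dots$ in non-increasing order of $P_e(o)$. Let $A_i$ be the event that $e_i$ is the last flipped edge in this list, and let $A_0$ be the event that none is flipped. Define a list $e'_1,e'_2,\dots$ and events $A'_j$ in the same way from $Q_e(o)$. For $z\succeq o$ put

$$P^i(z)=\Pr[(\rho,\partial X)=z,\ A_i],\qquad Q^j(z)=\Pr[(\rho,\partial X+a+b)=z,\ A'_j].$$

Subadditivity in each argument gives

$$h(o)\le\sum_{i,j}h_{ij},\qquad h_{ij}=\sum_{z\succeq o}\phi(P^i(z),Q^j(z)).$$

There are at most $(m+1)^2\le4m^2$ pairs, so it suffices to prove $h_{ij}\le3\Phi(o)$.

**One pair.** Let $x\le P(o)$ and $y\le Q(o)$ be the total masses of $P^i$ and $Q^j$. Let $J\subseteq W$ be the set of ends in $W$ of $e_1,\dots,e_i,e'_1,\dots,e'_j$. For $1\le t\le i$ we have $x\le P_{e_i}(o)\le P_{e_t}(o)$. Likewise $y\le Q_{e'_t}(o)$ for $1\le t\le j$. So each $u\in J\cup\{v\}$ has a triple whose two numbers are at least $x$ and $y$. Hence

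$$\sum_{u\in J\cup\{v\}}\psi_u(x,y)\le\Phi(o).\tag{A.1}$$

If $b\in J$, then merging gives $h_{ij}\le\phi(x,y)=\psi_b(x,y)\le\Phi(o)$.

Otherwise let $W'=W\setminus J$, which contains $b$ but not $a$. Let $G'$ be the network with the edges of $K$ deleted, and let $P'$ be the law of its observation on $W'$. On $A_i$, and also on $A'_j$, no flipped edge of $K$ meets $W'$. On each of these events the syndromes of $G$ and $G'$ therefore agree on $W'$.

The edges of $G'$ that meet $W'$ lie outside $E(U)$. The observation on $U$ and the events $A_i,A'_j$ depend only on the edges of $E(U)$. Merge the outcomes $z\succeq o$ that have the same bits on $W'$ and the same rates on the edges of $G'$ meeting $W'$. By independence,

$$h_{ij}\le\sum_{(r,s)}\phi\big(xP'(r,s),\,yP'(r,s+b)\big).$$

Apply Lemma 3.2 in $G'$, and enlarge each edge set to $E$ by Lemma 2.6. This bounds $h_{ij}$ by the sum of $\psi_{v_e}(x,y)$ over the edges $e$ of $G'$ leaving $W'$. By (i), each outer end $v_e$ lies in $J\cup\{v\}$. Each vertex occurs at most three times, so (A.1) gives $h_{ij}\le3\Phi(o)$. ∎

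### A.2 Proof of the Total Bound

The starting nodes of phases with a given target are incompatible, since a vertex is a target at most once on a branch. By Theorem 3.5, $(T^{au}\psi_u)(1,1)\le4m^2F$ for every $u$.

**First triples.** Fix $v$. Each depth-$k$ node with $v(o)=v$ extends a starting node $o'$ with $\sigma(o')=v$. By (2.2) and Lemma 3.4 with $w=v$, the first triples of these nodes contribute at most

$$\sum_{o'}\psi_v[o']\le2m\,(T^{av}\psi_v)(1,1)\le8m^3F.$$

The sum over $v$ is at most $16m^4F$.

**Edge triples.** Fix an edge $e$ and an ordering $(c,u)$ of its ends. Consider the depth-$k$ nodes $o$ with $e\in K(o)$ and $u_e=u$. By (ii), each extends a starting node $o'$ with $\sigma(o')=c$. Neither end of $e$ lies in $U(o')$, so $(\rho_e,X_e)$ is independent of the observation on $U(o')$.

Each such $o$ records a rate $t\le1/2$ for $e$. Summing over those that extend a given $o'$ and record a given $t$,

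$$\sum_oP_e(o)\le\mu_e(t)\,t\,P(o'),\qquad\sum_oQ(o)\le\mu_e(t)Q(o')\le2\mu_e(t)(1-t)Q(o').$$

The same bounds hold with $P$ and $Q$ exchanged. After merging, the triples of $e$ at these nodes below $o'$ contribute at most

$$2\sum_t\mu_e(t)\Big[\psi_u\big(tP(o'),(1-t)Q(o')\big)+\psi_u\big((1-t)P(o'),tQ(o')\big)\Big]=2\,\big(T^{cu}_{\{e\}}\psi_u\big)[o'].$$

Enlarge $\{e\}$ to $\bar E(U(o'))$, and sum over $o'$ by Lemma 3.4 with $w=u$. The result is at most $4m(T^{au}\psi_u)(1,1)\le16m^3F$. The $2m$ ordered edges give $32m^4F$, and the two totals add to $48m^4F$. ∎

### A.3 Proof of Concentration

**Slices.** If a triple $(u,x,y)$ falls in slice $(u,j)$, then monotonicity and homogeneity give

$$\tfrac14\psi_u(x,y)\le\tilde y\,\psi_u(2^j,1)\le2\psi_u(x,y).$$

Put $c_i=48m^2\psi_u(2^j,1)$ for $i=(u,j)$. Lemmas 4.2 and 4.3 yield

$$h(o)\le\sum_ic_ig_i(o),\qquad\sum_{o\text{ at depth }k}\ \sum_ic_ig_i(o)\le4608m^6F\le CF.\tag{A.2}$$

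**A martingale.** Run the algorithm without aborting. By induction $\mathbf E\lambda_k(o)=1$ for every node at depth $k$. Define

$$h_\theta(o)=\sum_{z\succeq o}\theta(z)\phi[z],\qquad M_k=\sum_o\lambda_k(o)h_\theta(o),\qquad\Gamma_k=\sum_ic_iS_i,$$

where the $S_i$ are those of round $k$. The value $h_\theta(o)$ is the sum of the values at the children of $o$, so $(M_k)$ is a martingale. The two sums in the lemma are $M_n$ and $M_0\le F$. By (A.2), $\mathbf E\Gamma_k\le CF$.

If $\kappa(o)<1$, then

$$\lambda_k(o)h_\theta(o)\le\sum_{i:S_i>0}c_iS_i\,\frac{\lambda_k(o)g_i(o)}{S_i}\le\frac{\Gamma_k\,\kappa(o)}N.$$

Nodes are kept independently, so

$$\operatorname{Var}(M_{k+1}\mid\lambda_0,\dots,\lambda_k)=\sum_o\big(\lambda_k(o)h_\theta(o)\big)^2\Big(\frac1{\kappa(o)}-1\Big)\le\frac{\Gamma_kM_k}N.$$

**Three bad events.** Stop the martingale at the first $k<n$ with $\Gamma_k>20nCF$. By Markov's inequality, this happens with probability at most $1/20$.

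The stopped martingale has variance at most $20n^2CF^2/N$. By Chebyshev's inequality, it ends more than $\varepsilon F/8$ from $M_0$ with probability at most $1/20$.

Finally, $\sum_o\kappa(o)\le2Nd$ in each round. So the abort condition is met with probability at most $1/20$. ∎

### A.4 The Subroutines and the Running Time

**Queries.** A *query* asks for the probability that $(\rho,\partial X)$ extends a given observation on a set $U$, and that some specified edges of $E(U)$ have specified values of $X$. The numbers $P(o),Q(o),P_e(o),Q_e(o)$ are of this form.

The rates and the specified bits contribute explicit factors. Delete the specified edges, adjusting the required parities, and delete the edges of rate $0$. If $V\setminus U$ is nonempty, identify it to one vertex and discard loops; the parity at that vertex is determined by the others. What remains is $\Pr[\partial X=s]$ in a graph with fixed positive rates. When $G$ is planar and $G-U$ is connected or empty, this graph is a minor of $G$ and is planar. This covers all queries made by Algorithm 1 on planar inputs.

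Gaussian elimination either shows that the probability is zero or finds $X^0$ with $\partial X^0=s$. In the second case the probability equals

$$\Pr[X=X^0]\sum_{Y:\,\partial Y=0}\ \prod_{e\in Y}\alpha_e,\qquad\alpha_e=\frac{\Pr[X_e\ne X^0_e]}{\Pr[X_e=X^0_e]}>0.$$

**From queries to matchings.** We use the construction of Fisher (1966). Split vertices into paths, with $\alpha=1$ on the new edges, so that all degrees are at most 3. Give each edge weight $1/\alpha_e$. Replace each vertex of degree $j$ by a clique $K_j$ with unit weights, attaching one incident edge to each clique vertex. These steps preserve planarity.

A subset of such a clique has a perfect matching exactly when its size is even, and the matching is then unique. So perfect matchings correspond bijectively to the sets $Y$ with $\partial Y=0$, where $Y$ consists of the unmatched non-clique edges. Their total weight is the required sum divided by $\prod_e\alpha_e$. In the planar case Fact 2.8(a) computes it.

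In general, scale the weights to integers and remove them by a standard gadget. For an edge of weight $k$, take an acyclic digraph of size $O(\log2k)$ with exactly $k$ source-sink paths, and subdivide its arcs. Split each inner vertex into an in-copy and an out-copy joined by an edge, and let arcs run from out-copies to in-copies. Identify the source and sink with the ends of the original edge. A matching of the gadget that covers all inner copies covers both ends or neither. There are $k$ matchings of the first kind and one of the second. Fact 2.8(b) now answers the query to any inverse-polynomial relative error.

**The exit rule.** We have $\omega_e(o)=\mathbf E_{\xi\sim\nu}\min\{1,\nu'(\xi+e)/\nu(\xi)\}$. Ratios of queries let us sample $\xi$ one edge at a time and evaluate the integrand, both to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many samples estimate every $\omega_e(o)$ to within $1/(4m)$. By Lemma 3.1, the edge with the largest estimate has $\omega_e(o)\ge1/(2m)$.

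**The final evaluation.** Estimate $P(z)$ and $Q(z)$ to within a factor $1\pm\varepsilon/16$. By monotonicity and homogeneity, $\phi$ changes by at most that factor. The estimated ratio is at least $\tau^m/2$, so the value of $f$ there is at least $f_0\tau^m/2$. Evaluating $f$ to within $\varepsilon f_0\tau^m/32$ costs a second factor $1\pm\varepsilon/16$.

**Fixing the coins.** The subroutines have at most exponentially many possible inputs. Their running times are polynomial in the logarithm of the inverse failure probability. Make that probability so small that its sum over all inputs is at most $1/20$, and run every call with one random string drawn in advance. Given this string, the tree and the numbers $g_i(o)$ are fixed. The decisions to keep nodes use fresh coins.

**Counting operations.** Each round handles at most $80\ell^3nNd$ nodes. All weights are powers of two and at least 1. If $\kappa(o)<1$, the new weight is at most $S_i/g_i(o)$ for any slice with $g_i(o)>0$. This is $O(m\tau^{-m})$ times the current total weight. So bit-lengths grow by a polynomial amount per round, and the running time is polynomial. This proves Lemma 4.5. ∎

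### A.5 Proof of Corollary 4.6

Let $Y=(\partial X)_A$ and let $D$ denote the observed data. The Bayes error is $R=\sum_Dr(D)$, where $r(D)=\Pr[D]-\max_y\Pr[D,Y=y]$. For $a\in A$ put $r_a(D)=\min_{i\in\{0,1\}}\Pr[D,Y_a=i]$.

A prediction of $Y$ predicts each of its bits, and optimal predictions of the bits together predict $Y$. Hence $\max_ar_a\le r\le\sum_ar_a$. Put $\theta=r/\sum_ar_a\in[0,1]$, with $0/0=0$. Then

$$R=\sum_{a\in A}\sum_D\theta(D)r_a(D).$$

Fix $a$. Join the vertices of $A\setminus\{a\}$ by a path of new edges of rate $1/2$, and let $b$ be one of these vertices. Their bits become uniform subject to their sum. An outcome $z$ of this network determines $D$, and

$$\sum_z\theta(D)\min(P(z),Q(z))=2\sum_D\theta(D)r_a(D),\qquad S_{\rm stat}(P,Q)\le2R.$$

The splitting in Remark 2.2 preserves both sums. Apply Lemma 4.4 with accuracy $\varepsilon/|A|$ for each $a$, and take medians of independent runs. This approximates $R$, provided that $\theta(D)$ can be evaluated to relative error $O(\eta)$ for any inverse-polynomial $\eta$.

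Queries give each $r_a(D)$. For $r(D)$, search the prefixes of $y$, estimating their probabilities given $D$ within a factor 2. Discard a prefix if its estimate is below $\eta/2$. At most $4/\eta$ prefixes of each length survive, and so does every $y$ with $\Pr[Y=y\mid D]\ge\eta$.

For each surviving $y$, write $\Pr[Y\ne y\mid D]$ as a sum over the first position of disagreement. Queries approximate this sum to relative error $\eta$. Take the least estimate, or 1 if nothing survives. If the most likely $y$ survives, this approximates $r(D)/\Pr[D]$ to relative error $\eta$. Otherwise every $\Pr[Y\ne y\mid D]$ lies in $[1-\eta,1]$, and the relative error is $O(\eta)$. ∎

## B Proof of Theorem 5.1

**Two bounds.** Let $\pi$ be the law of $X$, let $\beta=2\sqrt{p(1-p)}<1$, and let $\mathcal C=\{c:\partial c=a+b\}$. We have $Q(\partial X)=\sum_{c\in\mathcal C}\pi(X+c)$ and $P(\partial X)\ge\pi(X)$. Therefore

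$$S_{\rm stat}=\mathbf E\min\Big\{1,\frac{Q(\partial X)}{P(\partial X)}\Big\}\le\sum_{c\in\mathcal C}\mathbf E\sqrt{\frac{\pi(X+c)}{\pi(X)}}=\sum_{c\in\mathcal C}\beta^{|c|}.$$

For $c\in\mathcal C$ of even size, merging gives $S_{\rm stat}\ge\sum_x\min\{\pi(x),\pi(x+c)\}$. Keeping only those $x$ that flip exactly half of $c$, we get

$$S_{\rm stat}\ge\binom{|c|}{|c|/2}\big(p(1-p)\big)^{|c|/2}\ge\frac{\beta^{|c|}}{|c|+1}.$$

**The gap.** A member of $\mathcal C$ contains all or none of each group of $k$ edges, so $|\mathcal C|\le2^M$. The parities at $u_0,\dots,u_{3q}$ force it to contain the groups of all $3q$ added edges. Its other groups are triples that cover every element an odd number of times. This takes at least $q$ triples, and $q$ suffice exactly when an exact cover exists.

Thus $S_{\rm stat}\ge\beta^{4qk}/(4qk+1)$ on yes-instances, and $S_{\rm stat}\le2^M\beta^{(4q+1)k}$ on no-instances. The ratio of these bounds is

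$$\frac{\beta^{-k}}{2^M(4qk+1)}.$$

Choose an even $k\ge M^{2/\eta}$ that is polynomial in $M$ and exceeds a sufficiently large constant depending on $p$ and $\eta$. Then $M\le\sqrt k$, and $m=kM$ satisfies $m^{1-\eta}\le k^{1-\eta/2}$. The ratio is $2^{\Omega(k)}$ and exceeds $2^{2m^{1-\eta}}$. An approximation of $R^*=S_{\rm stat}/2$ within a factor $2^{m^{1-\eta}}$ therefore decides the instance. ∎
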